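# A Simple Proof of Optimally Controllable Perceptual Compression by Decoder Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed bit-rate, a lossy codec must trade distortion against perceptual quality (D-P). Yan, Wen and Liu (2022) proved that, for squared error and squared Wasserstein-2 distance, one encoder and the linear interpolations of two decoders attain the whole tradeoff. The shortest proof we know first finds the D-P curve of every encoder, using the metric geometry of Wasserstein space, and then optimizes over encoders. We give a proof that skips this computation. By extrapolation, any competing decoder is itself an interpolation of two decoders, one of which has perfect perception. A classical quadratic identity then compares it term by term with the claimed optimum. The proof is self-contained and needs no Wasserstein triangle inequality, no existence theorem for optimal transport plans, and no penalized problem.

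## 1. Introduction

A lossy codec is judged by its bit-rate, by how close its output is to its input, and by how natural that output looks. Blau & Michaeli (2018; 2019) modeled the last criterion by a divergence between distributions and showed that it competes with distortion. A fixed rate therefore leaves a whole curve of optimal operating points, and each point might call for its own codec.

Yan et al. (2022) proved that this does not happen when distortion is mean squared error (MSE) and perception is squared Wasserstein-2 distance. A minimum MSE (MMSE) encoder is optimal along the whole curve. Moreover, every point is reached by a weighted average of its MMSE decoder and its best decoder with perfect perception.

In this paper, we prove their theorem by running the interpolation backwards. We move a competitor's output $\hat X$ to a nearby variable $U$ that has the source distribution, and prolong the segment from $U$ through $\hat X$ to a point $V$. Both $U$ and $V$ can be decoded from the competitor's bits, so neither beats the optimum at its own end of the curve. This forces the desired bound on $\hat X$.

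The paper contributes the following:

- A short, self-contained proof of both parts of Theorem 1 of Yan et al. (2022). It covers every square-integrable source, fixed or average bit-rate, and every choice of the two optimal decoders.
- As a by-product, a reduction valid for any class of encoders: an encoder that is optimal at the two ends of the D-P curve is optimal everywhere on it.

The simplest earlier proof we know combines the fixed-encoder theorem of Freirich et al. (2021) with a re-encoding argument. It appears in Qu et al. (2025, Section II-A) and Hussein et al. (2026, Propositions 1 and 3 and Section III-B). That proof is already short. Ours shares its use of orthogonality and re-encoding, but needs them only at the endpoints, and is simpler in three respects. *1)* We neither derive the D-P curve of a general encoder nor construct its optimal decoders. No formula for the curve is needed. *2)* We do not use the triangle inequality for $W_2$, which rests on the gluing lemma and Minkowski's inequality. Between the endpoints, our only calculation is to expand a square. *3)* We do not use the existence theorem for optimal transport plans.

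## 2. Related Works

### 2.1. Perceptual Lossy Compression

Blau & Michaeli (2019) showed that perfect perception costs at most a factor of two in MSE. Yan et al. (2021) showed that, without shared randomness, the factor is exactly two and an MMSE encoder remains optimal; see also Liu et al. (2022). Freirich et al. (2021, Theorem 2) identified the best perfect perception estimator with an optimal coupling of the source and its MMSE estimate.

These known endpoint facts form our Lemma 1, which we prove in full. Its lower bound follows the argument in Hussein et al. (2026, Remark 2).

### 2.2. Distortion-Perception Tradeoff

For a fixed representation $Z$ of a source $X$, with $M=\mathbb E[X|Z]$, Freirich et al. (2021) showed that the least MSE under the constraint $W_2^2\le P$ is

$$
\mathbb E\|X-M\|^2+\big(W_2(p_X,p_M)-\sqrt P\big)_+^2,
$$

and that interpolation attains it. Zhang et al. (2021) gave a related description for general perception measures. Qu et al. (2025) and Hussein et al. (2026) deduce the compression theorem by observing that an MMSE encoder minimizes both terms. Chen & Khisti (2026) survey this literature.

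The original proof of Yan et al. (2022) takes another route. It solves a penalized problem by nested minimization with an auxiliary copy of the source, invokes Yan et al. (2021), and then returns to the constrained problem. Our $U$ is also such a copy. The step we have not found in earlier work is to build the extrapolated decoder $V$ and compare it with the MMSE codec.

## 3. Theory for D-P Tradeoff by Decoder Extrapolation

### 3.1. Problem Formulation

Let $X$ be a source in $\mathbb R^n$ with $\mathbb E\|X\|^2<\infty$. As in Yan et al. (2021; 2022), codecs are described by conditional distributions. An encoder $E$ is a conditional distribution $p_{Z|X}$ of a discrete code $Z$, and a decoder $G$ is a conditional distribution $p_{\hat X|Z}$ on $\mathbb R^n$. Thus $X$ and the output $\hat X=G(E(X))$ are independent given $Z$.

Let $\Omega$ be the set of encoders with bit-rate $R$. We use only that *membership in $\Omega$ is determined by the code distribution $p_Z$*. The rate may therefore be entropy, expected code length or the logarithm of the alphabet size, and it may be required to equal $R$ or to be at most $R$. The D-P problem is

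$$
D(P):=\min_{E\in\Omega,\,G}\ \mathbb E\|X-\hat X\|^2
\quad\text{s.t.}\quad W_2^2(p_X,p_{\hat X})\le P. \tag{1}
$$

At $P=0$ the constraint says $p_{\hat X}=p_X$, which is called perfect perception. Pairs with infinite distortion can be ignored, so all outputs are square-integrable.

A coupling of $p_{\hat X}$ and $p_X$ is specified by a conditional distribution $p_{U|\hat X}$ with $p_U=p_X$. The definition of $W_2$ therefore reads

$$
W_2^2(p_X,p_{\hat X})=\inf_{p_{U|\hat X}:\ p_U=p_X}\mathbb E\|U-\hat X\|^2. \tag{2}
$$

A decoder that has produced $\hat X$ can draw such a $U$ with fresh randomness. Hence $U$, and any function of $(\hat X,U)$, is again the output of a decoder for the same encoder.

### 3.2. Optimality of Interpolated Decoding

**Theorem 1** (Yan et al., 2022). *Suppose that $(E_d,G_d)$ solves (1) for $P=+\infty$, and that $G_p$ has the least distortion among the perfect perception decoders for $E_d$. Write $Z_d:=E_d(X)$, $X_d:=G_d(Z_d)$, $X_p:=G_p(Z_d)$ and $P_d:=W_2^2(p_X,p_{X_d})$. Then, for every $P\ge0$:*

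*i) The encoder $E_d$ is optimal for (1).*

*ii) With $\alpha:=\min(\sqrt{P/P_d},1)$, read as $1$ if $P_d=0$, problem (1) is solved by $E_d$ together with the decoder that outputs*

$$
X_\alpha:=\alpha X_d+(1-\alpha)X_p .
$$

The proof first treats the endpoints. For $0<\alpha<1$ it uses the identity

$$
\|x-\alpha v-(1-\alpha)u\|^2
=\alpha\|x-v\|^2+(1-\alpha)\|x-u\|^2-\alpha(1-\alpha)\|v-u\|^2. \tag{3}
$$

This is Stewart's theorem from plane geometry (Stewart, 1746), and it is checked by expanding both sides in $x-v$ and $x-u$. We write a competitor as $\alpha V+(1-\alpha)U$ and show that $(V,U)$ cannot improve on $(X_d,X_p)$ in any of the three terms. Appendix A gives the complete proof, which does not depend on the following remarks.

**Remark 1.** *The shape of the curve is a consequence. Let $D_d:=\mathbb E\|X-X_d\|^2$. The two bounds in the proof of Lemma 1 give $D(0)=D_d+P_d=2D_d$, so $P_d=D_d$. Then (3) gives*

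$$
D(P)=\big[1+(1-\alpha)^2\big]D_d .
$$

*This is strictly decreasing on $[0,P_d]$, so the constraint is tight there, and $W_2^2(p_X,p_{X_\alpha})=\alpha^2P_d$.*

**Remark 2.** *The assumption on $\Omega$ is used only to show that $E_d$ is optimal at $P=0$. Theorem 1 therefore holds for any class of encoders in which $E_d$ is optimal at both endpoints. This includes codecs with shared randomness, by regarding the shared seed as part of $Z$.*

**Remark 3.** *Encoders are allowed to randomize, as they are in the earlier proofs. If only deterministic encoders are admitted, the theorem still holds for fixed-length codes and for sources without atoms, but it is false in general. See Appendix B.*

## 4. Conclusion

We gave an elementary proof that one encoder and two decoders attain the entire D-P tradeoff. Every competitor can be written as an interpolation, and its distortion then splits into three terms that the two endpoint decoders optimize simultaneously. The rate constraint matters only at the endpoints.

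## References

Blau, Y. and Michaeli, T. The perception-distortion tradeoff. In *CVPR*, pp. 6228–6237, 2018.

Blau, Y. and Michaeli, T. Rethinking lossy compression: The rate-distortion-perception tradeoff. In *ICML*, pp. 675–685, 2019.

Chen, J. and Khisti, A. An overview of rate-distortion-perception theory. arXiv:2609.15580, 2026.

Freirich, D., Michaeli, T., and Meir, R. A theory of the distortion-perception tradeoff in Wasserstein space. In *NeurIPS*, pp. 25661–25672, 2021.

Hussein, A., Chen, J., Tian, C., and Pradhan, S. S. Constructive approaches to perception-aware lossy source coding: Information-theoretic guidelines. arXiv:2604.19515, 2026.

Kreitmeier, W. Optimal vector quantization in terms of Wasserstein distance. *Journal of Multivariate Analysis*, 102, 2011.

Liu, H., Zhang, G., Chen, J., and Khisti, A. Lossy compression with distribution shift as entropy constrained optimal transport. In *ICLR*, 2022.

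Qu, X., Chen, J., Yu, L., and Xu, X. Rate-distortion-perception theory for the quadratic Wasserstein space. *IEEE Transactions on Information Theory*, 71(11):8247–8261, 2025. arXiv:2504.17236.

Stewart, M. *Some General Theorems of Considerable Use in the Higher Parts of Mathematics*. Edinburgh, 1746.

Yan, Z., Wen, F., Ying, R., Ma, C., and Liu, P. On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework. In *ICML*, pp. 11682–11692, 2021.

Yan, Z., Wen, F., and Liu, P. Optimally controllable perceptual lossy compression. In *ICML*, pp. 24911–24928, 2022. arXiv:2206.10082.

Zhang, G., Qian, J., Chen, J., and Khisti, A. Universal rate-distortion-perception representations for lossy compression. In *NeurIPS*, pp. 11517–11529, 2021.

## A. Proof of Theorem 1

Recall that $D_d=\mathbb E\|X-X_d\|^2$ is the least distortion of any pair with encoder in $\Omega$.

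**Lemma 1.** *We have $\mathbb E\|X_p-X_d\|^2=P_d$, and $(E_d,G_p)$ solves (1) for $P=0$.*

*Proof.* For any pair with code $Z$ and output $\hat X$, put $g(Z):=\mathbb E[X|Z]$. Since $\mathbb E[X-g(Z)\,|\,Z,\hat X]=0$,

$$
\mathbb E\|X-\hat X\|^2=\mathbb E\|X-g(Z)\|^2+\mathbb E\|\hat X-g(Z)\|^2. \tag{4}
$$

For the encoder $E_d$, (4) forces $X_d=g(Z_d)$ almost surely. It then shows that $G_p$ minimizes $\mathbb E\|\hat X-X_d\|^2$ over perfect perception decoders. By (2), these decoders realize all couplings of $p_X$ and $p_{X_d}$, so the minimum is $P_d$. As $(X,X_d)$ is one such coupling, $P_d\le D_d$, and thus

$$
\mathbb E\|X-X_p\|^2=D_d+P_d\le 2D_d .
$$

Conversely, take any pair with $E\in\Omega$ and $p_{\hat X}=p_X$. Applied to the source, the encoders $p_{Z|X}$ and $p_{Z|\hat X}$ both produce the code distribution $p_Z$, so both lie in $\Omega$. The two terms on the right of (4) are their distortions with the decoder $g$. Each is at least $D_d$, so the pair has distortion at least $2D_d$. ∎

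*Proof of Theorem 1.* The output $X_\alpha$ is feasible, because $p_{X_p}=p_X$ and so

$$
W_2^2(p_X,p_{X_\alpha})\le\mathbb E\|X_p-X_\alpha\|^2=\alpha^2P_d\le P .
$$

It is optimal by hypothesis if $\alpha=1$, and by Lemma 1 if $\alpha=0$.

Let $0<\alpha<1$, so that $P=\alpha^2P_d$. Let $\hat X$ be the output of any feasible pair $(E,G)$, and let $\varepsilon>0$. By (2), the decoder can draw $U$ with $p_U=p_X$ and $\mathbb E\|\hat X-U\|^2\le\alpha^2(P_d+\varepsilon)$. Extrapolate to

$$
V:=U+\frac{\hat X-U}{\alpha},\qquad\text{so that}\qquad \hat X=\alpha V+(1-\alpha)U .
$$

Both $V$ and $U$ are outputs of decoders for $E$. The optimality of $(E_d,G_d)$, Lemma 1 and the choice of $U$ give

$$
\begin{aligned}
\mathbb E\|X-V\|^2&\ge\mathbb E\|X-X_d\|^2,\\
\mathbb E\|X-U\|^2&\ge\mathbb E\|X-X_p\|^2,\\
\mathbb E\|V-U\|^2&\le P_d+\varepsilon=\mathbb E\|X_d-X_p\|^2+\varepsilon .
\end{aligned}
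$$

Apply (3) to $(X,V,U)$ and to $(X,X_d,X_p)$, and take expectations. Comparing term by term,

$$
\mathbb E\|X-\hat X\|^2\ge\mathbb E\|X-X_\alpha\|^2-\alpha(1-\alpha)\varepsilon .
$$

Letting $\varepsilon\to0$ proves *ii)*, and *ii)* implies *i)*. ∎

## B. Deterministic Encoders

This appendix justifies Remark 3. Restrict $\Omega$ to deterministic encoders, and define $D_d$ accordingly. The only step of Appendix A that is affected is the bound

$$
\mathbb E\|\hat X-g(Z)\|^2\ge D_d\qquad\text{when } p_{\hat X}=p_X, \tag{5}
$$

which used the encoder $p_{Z|\hat X}$. In two cases, standard arguments from quantization theory (cf. Kreitmeier, 2011) recover it.

*Fixed-length codes.* Let $\Omega$ consist of all maps into a given finite alphabet. Encode $x$ by an index $z$ that minimizes $\|x-g(z)\|$. With the decoder $g$, the distortion is $\mathbb E\min_z\|\hat X-g(z)\|^2\le\mathbb E\|\hat X-g(Z)\|^2$, which proves (5).

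*Sources without atoms.* Partition $\mathbb R^n$ into cubes of diameter $\delta$, and let $c(x)$ be the center of the cube containing $x$. As $p_X$ has no atoms, each cube $Q$ splits into Borel sets $Q_z$ with $p_X(Q_z)=\Pr(\hat X\in Q,\,Z=z)$. Set $E'(x):=z$ on $Q_z$. Then $(c(X),E'(X))$ has the distribution of $(c(\hat X),Z)$. Hence $E'\in\Omega$, and

$$
\sqrt{D_d}\le\big(\mathbb E\|X-g(E'(X))\|^2\big)^{1/2}\le\big(\mathbb E\|\hat X-g(Z)\|^2\big)^{1/2}+\delta .
$$

Letting $\delta\to0$ proves (5).

*A counterexample in general.* Let $X$ take the values $-2,-1,1,5$ with probabilities $\frac1{13},\frac9{13},\frac1{13},\frac2{13}$, so that $\mathbb EX=0$. Measure rate by entropy, and let $R$ be the binary entropy of $\frac1{13}$. A nonconstant deterministic encoder of rate at most $R$ reveals exactly whether $X=r$, where $r=-2$ or $r=1$.

For this encoder, $g(Z)$ equals $r$ if $X=r$ and $-r/12$ otherwise. Its least MSE is $\mathbb EX^2-r^2/12$, so the MMSE encoder has $r=-2$. A perfect perception decoder has distortion

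$$
2\,\mathbb EX^2-2\,\mathbb E[g(Z)\hat X]=2\,\mathbb EX^2-\tfrac16\,r\,\mathbb E[\hat X\,|\,X=r].
$$

The largest attainable value of $r\,\mathbb E[\hat X|X=r]$ is $4$ for $r=-2$ and $5$ for $r=1$. Thus, among deterministic encoders, the MMSE encoder is not optimal at $P=0$.
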